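\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}{Lemma}[subsection]
\newtheorem{prop}{Proposition}[subsection]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of the finite sample rates for logistic regression
with small noise or few samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Kuchelmeister and van de Geer proved finite sample rates for the direction and
the length of the norm-constrained logistic regression estimator in a Gaussian
probit model, with one argument for large noise and another for small noise.
We deduce both results from a single inequality, which says that the empirical
loss lies above a tilted cone. The inequality follows from convexity and one
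application of Bernstein's inequality on a net of fixed mesh. The proof also
removes the factor $\log n$ from the assumptions and from the rates, in both
regimes.

\section{Introduction}
Consider $n$ independent copies $(x_i,y_i)$ of a pair from the probit model
\[
x\sim\mathcal N(0,I_p),\qquad y=\sign(x^T\beta^*+\sigma\epsilon),
\]
where $\epsilon\sim\mathcal N(0,1)$ is independent of $x$ and $n>p\geq1$.
Neither the unit vector $\beta^*$ nor the noise level $\sigma>0$ is known.
Given a radius $M>0$, constrained logistic regression returns any
\begin{equation}\label{eq_opt}
\hat\gamma\in\argmin_{\|\gamma\|_2\leq M}L_n(\gamma),\qquad
L_n(\gamma):=\frac1n\sum_{i=1}^n\log\bigl(1+\exp(-y_ix_i^T\gamma)\bigr).
\end{equation}
Write $\hat\tau:=\|\hat\gamma\|_2$ and $\hat\beta:=\hat\gamma/\hat\tau$. The
direction $\hat\beta$ estimates $\beta^*$. The length $\hat\tau$ estimates
$\tau^*:=\|\gamma^*\|_2$, where $\gamma^*$ minimizes the expectation of $L_n$
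over $\mathbb R^p$.

The main results of \citet[Theorems 2.1.1 and 2.2.1]{kvdg} describe
$\hat\beta$ and $\hat\tau$ on either side of the threshold
$\sigma\approx(p\log n)/n$. We give a short common proof of the two theorems.
It quotes two textbook facts, Bernstein's inequality and the size of a net of
the sphere, and uses no earlier result on logistic regression.

\subsection{Problems in the analysis}
\subsubsection{Little curvature}
Near $\gamma^*$, only a fraction of order $\sigma$ of the observations gives
$L_n$ appreciable curvature, and which observations do so depends on $\gamma$.
This makes a uniform lower bound on the empirical Hessian delicate. We select
these observations once, at a deterministic reference point. Convexity then
carries their contribution to all of $\mathbb R^p$.

\subsubsection{Linear separation}
The data are linearly separable if some $\gamma$ has $y_ix_i^T\gamma>0$ for all
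$i$. This is likely for very small $\sigma$, and it forces $\hat\tau=M$, so
$\hat\gamma$ cannot be localized near $\gamma^*$. Our lower bound on $L_n$ is
global, and only the reference point has to be changed in this case.

\subsection{Related results}
\citet{kvdg} split the loss into a bounded and an unbounded term. The first is
handled by VC entropy bounds, symmetrization, contraction and Bousquet's
inequality, and the second by Bernstein's inequality on fine nets. Each term is
peeled, once for each regime. For large noise they add a margin condition and a
localization step. For small noise they distinguish three ranges of $\hat\tau$
and compare $\hat\gamma$ with a different multiple of $\beta^*$ in each.

The closest later work is \citet{clm}. For logistic labels, they obtain the
large noise rates without $\log n$. They combine a bound on the gradient with a
uniform lower bound on empirical Hessians, which they prove with a PAC-Bayes
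inequality. Their result for misspecified models applies to probit labels, at
the cost of extra factors depending on the signal strength. These guarantees
concern the regime in which the unconstrained estimator exists. Two recent
papers on logistic labels build on that analysis: \citet{cm} sharpen the rate
for the length, and \citet{cpz} bound the likelihood ratio statistic at every
signal strength. \citet{hm} give lower bounds for the direction and nearly
attain them with other estimators. Without noise, every separating direction
attains the rate $p/n$ \citep{long}. We have not seen this rate, free of
logarithms, stated for \eqref{eq_opt} with small positive noise.

Several ideas below are borrowed. The coordinates of Section \ref{sec_geo} are
those of \citet{cs}, and their rescaling plays the role of the $*$-norm of
\citet{kvdg}. Keeping the Taylor remainder of a convex loss only where the loss
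is strongly convex is an idea of \citet{mendelson}. Passing from pointwise to
uniform bounds by convexity is classical in M-estimation \citep{hp}, and our
net argument is the one used for norms in proofs of Dvoretzky's theorem
\citep{flm}. What we add is a minorant that puts gradient and curvature into
one sublinear function, and the observation that the resulting bound settles
both regimes.

\subsection{Outline}
Section \ref{sec_main} states the results and explains the ideas. Section
\ref{sec_geo} locates $\gamma^*$ and rescales the problem. Section
\ref{sec_con} proves the lower bound on $L_n$ (Proposition \ref{prop_cone}),
from which Section \ref{sec_proofs} reads off the theorems.

\subsection{Notation}
\begin{itemize}
\item $P$ is the expectation over one observation, and $P_n$ is the sample
average.
\item $\phi$ and $\Phi$ are the standard Gaussian density and distribution
function, and $S^{p-1}$ is the Euclidean unit sphere.
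\item $\ell(u):=\log(1+e^{-u})$ and $q(u):=-\ell'(u)=1/(1+e^u)$. Thus
$0<q(u)\leq\min\{1,e^{-u}\}$ and $\ell''(u)=1/(4\cosh^2(u/2))$.
\item The symbol $\lesssim$ hides a universal constant factor.
\item $K:=10^{11}$ and $c:=1/(3\cdot200^2K)$. Constants are explicit to ease
checking, and are not optimized.
\end{itemize}

\section{Main results}\label{sec_main}
Throughout, $t>0$ is arbitrary and $\mu$ is any number with
\[
\mu\geq\frac{p+t}{n}.
\]
Equality gives bounds without logarithms. The choice $\mu=(p\log n+t)/n$ gives
the theorems of \citet{kvdg} that carry the same numbers as ours. This choice
is admissible for $n\geq3$, and for $n=2$ it violates the condition
$\mu\leq c$ that both theorems require.

\subsection{Regime 1 (``large noise'')}
\subsubsection{Statement of the result}
\begin{thm}\label{thm_large}
Suppose that $\mu/c\leq\sigma\leq1$. Let $M\geq\tau^*$, which holds in
particular if $M\geq1/\mu$. With probability at least $1-e^{-t}$,
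\[
\|\hat\beta-\beta^*\|_2\lesssim\sqrt{\sigma\mu},\qquad
|\hat\tau-\tau^*|\lesssim\sqrt{\mu/\sigma^3}.
\]
\end{thm}

The original statement assumes $\sigma\leq1/\sqrt6$ and $M\geq1/\mu$, and has
probability $1-4e^{-t}$.

\subsubsection{Idea of the proof}
We compare $L_n$ with its value at a deterministic point $a\beta^*$, here with
$a=\tau^*$. Every summand of $L_n$ lies above its tangent at that point. A
summand whose margin $ay_ix_i^T\beta^*$ falls in $[0,1]$ lies above the tangent
plus a V-shaped function. Up to an additive constant, the sum of these
minorants is \emph{sublinear} in the displacement $h$ from $a\beta^*$, that is,
positively homogeneous and subadditive. Like a norm, such a function is
controlled by its values on a net of the unit sphere with fixed mesh.
Homogeneity treats all distances at once, which replaces localization and
peeling. The fixed mesh is the reason why no logarithm appears. We find that
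$L_n$ lies above a cone with tip slightly below $L_n(\gamma^*)$, and this
confines the minimizer.

\subsection{Regime 2 (``small noise'')}
\subsubsection{Statement of the result}
\begin{thm}\label{thm_small}
Suppose that $\sigma\leq1$, $\mu\leq c$ and $M\geq1$. With probability at least
$1-e^{-t}$,
\[
\|\hat\beta-\beta^*\|_2\lesssim\max\Bigl\{\mu,\sigma,\frac1M\Bigr\},\qquad
\hat\tau\gtrsim\min\Bigl\{\frac1\mu,\frac1\sigma,M\Bigr\}.
\]
In particular, if $\sigma\leq\mu\leq c$ and $M\geq1/\mu$, then
$\|\hat\beta-\beta^*\|_2\lesssim\mu$ and $\hat\tau\gtrsim1/\mu$.
\end{thm}

The last sentence is the original statement, which has probability
$1-6e^{-t}$. The bounds for general $\sigma$ and $M$ have the form of
\citet[Theorem 6.2.1]{kvdg}, with $\mu\leq c$ in place of the numerical
condition on $n$ used there. The two regimes leave no gap, since the rate is of
order $\mu$ whenever $\sigma\leq\mu/c$ and $M\geq1/\mu$.

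\subsubsection{Idea of the proof}
The number of margins in $[0,1]$ is of order $n/a$, and the argument needs it
to be a large multiple of $p+t$. We therefore shorten the reference point to
$a\approx1/\mu$. The expected loss is still decreasing along $\beta^*$ at that
point, which tilts the cone. The tilt allows $\hat\gamma$ to be arbitrarily
long. It does not allow $\hat\gamma$ to be shorter than $a/2$, or to make an
angle larger than a multiple of $1/a$ with $\beta^*$.

\subsection{A consequence about linear separation}
The logarithm also disappears from \citet[Proposition 2.3.1]{kvdg}. For other
finite sample bounds on this probability, see \citet{kuchelmeister} and
\citet{clm}.

\begin{prop}\label{prop_sep}
For $\mu/c\leq\sigma\leq1$, the probability of linear separability is at most
$e^{-t}$.
\end{prop}

\section{Geometry \& Fisher consistency}\label{sec_geo}
From now on $0<\sigma\leq1$. After a rotation, $\beta^*$ is the first
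coordinate vector. Write $yx=(v,g)\in\mathbb R\times\mathbb R^{p-1}$. The sign
$y$ depends only on $\epsilon$ and the first coordinate of $x$. Hence
$g\sim\mathcal N(0,I_{p-1})$ is independent of $v$. Summing over $y=\pm1$ shows
that $v$ has density $2\phi(v)\Phi(v/\sigma)$.

\subsection{The target}
Let $R(a):=P\ell(av)$ be the expected loss at $a\beta^*$, for $a\in\mathbb R$.

\begin{lem}\label{lem_target}
The expected loss has a unique minimizer $\gamma^*=\tau^*\beta^*$, and
$1\leq\sigma\tau^*\leq3$.
\end{lem}

\begin{proof}
For $w\neq0$, Jensen's inequality given $v$ yields $P\ell(av+g^Tw)>R(a)$. Since
$R$ is strictly convex, it remains to show that
$R'(1/\sigma)\leq0\leq R'(3/\sigma)$. In $R'(a)=-P[vq(av)]$, pair $v$ with
$-v$, use $q(-v)=1-q(v)$ and $\Phi(v)=1-\Phi(-v)$, and rescale $v$ by $\sigma$.
This gives
\[
R'(b/\sigma)=2\sigma^2\int_0^\infty v\,\phi(\sigma v)
\bigl(\Phi(-v)-q(bv)\bigr)\,dv .
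\]
Let $b=1$. The function $q(v)-\Phi(-v)$ vanishes at $0$ and at $\infty$, and
its derivative is $\phi-\ell''$. The ratio $\phi/\ell''$ decreases on
$(0,\infty)$, as its logarithmic derivative is $\tanh(v/2)-v<0$. So the
function first increases and then decreases. It is therefore nonnegative, and
$R'(1/\sigma)\leq0$.

Let $b=3$. As $\phi(v)\leq\phi(\sigma v)\leq\phi(0)$, the integral is at least
\[
\int_0^\infty v\phi(v)\Phi(-v)\,dv-\phi(0)\int_0^\infty ve^{-3v}\,dv
=\phi(0)\Bigl(\frac{2-\sqrt2}{4}-\frac19\Bigr)>0,
\]
where both integrals are evaluated by parts.
\end{proof}

\subsection{Coordinates around a reference point}
Fix $a\in[1,\tau^*]$, and put $u:=av$ and $z:=(u,g)$. We parametrize
$\mathbb R^p$ by $h=(s,w)\in\mathbb R\times\mathbb R^{p-1}$ through
\[
\gamma_h:=\bigl(a(1+s),\,w\bigr),\qquad\text{so that}\qquad
\gamma_0=a\beta^*,\quad yx^T\gamma_h=u+z^Th .
\]
The distance between two unit vectors is at most their angle, and an acute
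angle is at most its tangent. Hence
\begin{equation}\label{eq_angle}
\Bigl\|\frac{\gamma_h}{\|\gamma_h\|_2}-\beta^*\Bigr\|_2
\leq\frac{\|w\|_2}{a(1+s)}\qquad\text{if }s>-1 .
\end{equation}

The margin $u$ has density $f/a$, where
$f(u):=2\phi(u/a)\Phi(u/(a\sigma))$. We have
\begin{equation}\label{eq_density}
f\leq1,\qquad f\geq\tfrac15\ \text{ on }[0,1],\qquad q(u)f(u)\leq e^{5-|u|}.
\end{equation}
Indeed, $f\leq2\phi(0)<1$, and $a\geq1$ gives $f\geq\phi(1)>1/5$ on $[0,1]$.
For $u\geq0$ the third bound follows from $q(u)\leq e^{-u}$. For $u<0$ it
follows from $a\sigma\leq3$, which gives
$f(u)\leq\Phi(u/3)\leq e^{-u^2/18}\leq e^{5-|u|}$.

Finally, define the \emph{tilt} $\kappa:=aP[uq(u)]=-a^2R'(a)$. The convex
function $R$ is minimal at $\tau^*\geq a$, and
$\kappa\leq\int_0^\infty ue^{-u}\,du$. Therefore
\begin{equation}\label{eq_tilt}
0\leq\kappa\leq1,\qquad\text{and}\qquad\kappa=0\ \text{ if }a=\tau^*.
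\end{equation}

\section{Concentration for a sublinear minorant}\label{sec_con}
We keep $a\in[1,\tau^*]$ fixed, fix $r\in(0,1]$, and write
$I:=1\{0\leq u\leq1\}$.

\subsection{The minorant}
\begin{lem}\label{lem_minorant}
For all $u,d\in\mathbb R$,
\[
\ell(u+d)-\ell(u)\geq-q(u)d+\frac r{10}\,I\,(|d|-r).
\]
\end{lem}

\begin{proof}
The function $D(d):=\ell(u+d)-\ell(u)+q(u)d$ is convex with $D(0)=D'(0)=0$, so
$D\geq0$. This settles the case $I=0$. If $I=1$, then
$D''\geq\ell''(2)>1/10$ on $[-1,1]$, so $D'(r)\geq r/10$ and
$D'(-r)\leq-r/10$. The tangents of $D$ at $\pm r$ give the claim for
$|d|\geq r$, and $D\geq0$ gives it for $|d|<r$.
\end{proof}

For $h=(s,w)$, define
\[
\xi(h):=-q(u)\,z^Th+\frac r{10}\,I\,|z^Th|,\qquad
H(h):=aP_n\xi(h)+\kappa s .
\]
For every sample, $H$ is continuous and sublinear. Averaging Lemma
\ref{lem_minorant} over the sample, with $d=z^Th$, we obtain
\begin{equation}\label{eq_minorant}
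a\bigl(L_n(\gamma_h)-L_n(\gamma_0)\bigr)
\geq H(h)-\kappa s-\frac{r^2}{10}\,aP_nI
\qquad\text{for all }h\in\mathbb R^p.
\end{equation}

\subsection{Bernstein's inequality \& covering}
These are the two facts that we quote.
\begin{itemize}
\item Let $X$ be a real function of one observation, not necessarily centered,
with $P|X|^k\leq\frac{k!}2\nu B^{k-2}$ for all integers $k\geq2$. By
\citet[Theorem 2.10 and Corollary 2.11]{blm}, for every $\lambda>0$,
\begin{equation}\label{eq_bernstein}
\mathbb P\bigl[|P_nX-PX|\geq\lambda\bigr]
\leq2\exp\Bigl(-\frac{n\lambda^2}{2(\nu+B\lambda)}\Bigr).
\end{equation}
\item For $\delta>0$, there is a set of at most $(1+2/\delta)^p$ unit vectors,
called a $\delta$-net, such that every point of $S^{p-1}$ is within distance
$\delta$ of one of them \citep[Corollary 4.2.13]{vershynin}.
\end{itemize}
To use them, we need the mean and the moments of $\xi(h)$ at a fixed $h$.

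\begin{lem}\label{lem_moments}
For $h=(s,w)\in S^{p-1}$ and integers $k\geq2$,
\[
\frac r{150}\leq aP\xi(h)+\kappa s\leq\frac r{10},\qquad
aP|\xi(h)|^k\leq1400\,k!\,4^k .
\]
\end{lem}

\begin{proof}
As $g$ is centered and independent of $u$, we have $aP[q(u)z^Th]=\kappa s$.
Writing $\mathbb E_g$ for the expectation over $g$ alone, it follows that
\[
aP\xi(h)+\kappa s=\frac r{10}\int_0^1f(u)\,\mathbb E_g|su+g^Tw|\,du .
\]
The inner expectation is at most $(s^2u^2+\|w\|_2^2)^{1/2}\leq1$. It is at
least $|s|u$ by Jensen's inequality, and at least
$\mathbb E_g|g^Tw|\geq\|w\|_2/2$ by the symmetry of $g$. By \eqref{eq_density},
the integral is thus at most $1$ and at least
$\max\{|s|,\|w\|_2\}/10\geq1/15$.

For the moments, $I/10\leq q(u)$ gives $|\xi(h)|\leq2q(u)(|u|+|g^Tw|)$. We use
$q^k\leq q$, the bound $b^k\leq k!\,2^ke^{b/2}$ for $b\geq0$, and
\eqref{eq_density}:
\[
\frac{aP|\xi(h)|^k}{k!\,4^k}
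\leq\int_{\mathbb R}q(u)f(u)e^{|u|/2}\,du\cdot\mathbb E_ge^{|g^Tw|/2}
\leq4e^5\cdot2e^{1/8}\leq1400 .\qedhere
\]
\end{proof}

\subsection{Controlling the empirical loss}
\begin{prop}\label{prop_cone}
Let $a\in[1,\tau^*]$ and $r\in(0,1]$ satisfy $Ka\mu\leq r^2$. With probability
at least $1-e^{-t}$, for all $h=(s,w)\in\mathbb R^p$,
\[
a\bigl(L_n(\gamma_h)-L_n(a\beta^*)\bigr)
\geq\frac r{500}\bigl(\|h\|_2-100r\bigr)-\kappa s .
\]
\end{prop}

\begin{proof}
Let $N$ be a $(1/100)$-net of $S^{p-1}$ with $|N|\leq201^p$. We apply
\eqref{eq_bernstein} to $X=\xi(h)$ for each $h\in N$, and to $X=I$. By Lemma
\ref{lem_moments} and $aPI\leq1$, we may take $\nu=44800/a$ and $B=4$. With
$\lambda=r/(300a)$, a union bound shows that all these variables satisfy
$a|P_nX-PX|\leq r/300$, except with probability at most
\[
2(201^p+1)\exp\Bigl(-\frac{nr^2}{10^{10}a}\Bigr)
\leq e^{7p}e^{-10(p+t)}\leq e^{-t}.
\]
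Outside this exceptional event, $aP_nI\leq2$, and by Lemma \ref{lem_moments},
\[
\frac r{300}\leq H(h)\leq\frac r9\qquad\text{for all }h\in N .
\]

We now pass from $N$ to the sphere. Let $m:=\max_{S^{p-1}}H>0$. Given
$h\in S^{p-1}$, choose $h'\in N$ with $\|h-h'\|_2\leq1/100$. Sublinearity gives
\[
|H(h)-H(h')|\leq\max\{H(h-h'),H(h'-h)\}\leq\frac m{100}.
\]
Taking $h$ to be a maximizer, we get $m\leq r/9+m/100$, so $m\leq r/8$. For an
arbitrary $h\in S^{p-1}$, we then get $H(h)\geq r/300-r/800\geq r/500$. By
homogeneity, $H(h)\geq r\|h\|_2/500$ on all of $\mathbb R^p$. Insert this and
$aP_nI\leq2$ in \eqref{eq_minorant}.
\end{proof}

\section{Proofs of the main theorems}\label{sec_proofs}
In both proofs we choose $a\leq M$, so that $L_n(\hat\gamma)\leq L_n(a\beta^*)$.
Write $\hat\gamma=\gamma_h$ with $h=(s,w)$. On the event of Proposition
\ref{prop_cone},
\begin{equation}\label{eq_basic}
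\|h\|_2\leq100r+\frac{500\kappa}{r}\,s .
\end{equation}
The two regimes differ in the choice of $a$ and $r$.

\subsection{Large noise case}
\begin{proof}[Proof of Theorem \ref{thm_large}]
By Lemma \ref{lem_target}, $1\leq\tau^*\leq3/\sigma\leq3c/\mu\leq1/\mu$. In
particular, $M\geq1/\mu$ implies $M\geq\tau^*$. Choose
\[
a:=\tau^*,\qquad r:=\sqrt{K\tau^*\mu}\leq\sqrt{3Kc}=\frac1{200}.
\]
Proposition \ref{prop_cone} applies, and $\kappa=0$ by \eqref{eq_tilt}. So
\eqref{eq_basic} reads $\|h\|_2\leq100r\leq1/2$. By \eqref{eq_angle} and
$\tau^*\geq1/\sigma$,
\[
\|\hat\beta-\beta^*\|_2\leq\frac{200r}{\tau^*}\leq200\sqrt{K\sigma\mu}.
\]
Since $\hat\gamma-\gamma^*=(\tau^*s,w)$ and $1\leq\tau^*\leq3/\sigma$,
\[
|\hat\tau-\tau^*|\leq\|\hat\gamma-\gamma^*\|_2\leq100r\tau^*
\leq100\sqrt{27K\mu/\sigma^3}.\qedhere
\]
\end{proof}

\subsection{Small noise case}
\begin{proof}[Proof of Theorem \ref{thm_small}]
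Choose
\[
a:=\min\Bigl\{\frac c\mu,\frac1\sigma,M\Bigr\},\qquad r:=\frac1{200}.
\]
Then $1\leq a\leq1/\sigma\leq\tau^*$ and $Ka\mu\leq Kc\leq r^2$. So Proposition
\ref{prop_cone} applies, and \eqref{eq_basic} with $0\leq\kappa\leq1$ gives
\[
\|h\|_2\leq\frac12+10^5\max\{s,0\}.
\]
If $s\leq0$, both $|s|$ and $\|w\|_2$ are at most $1/2$. Whatever the sign of
$s$, we therefore have $1+s\geq1/2$ and $\|w\|_2\leq10^5(1+s)$. With
\eqref{eq_angle}, we conclude that
\[
\hat\tau\geq a(1+s)\geq\frac a2,\qquad
\|\hat\beta-\beta^*\|_2\leq\frac{10^5}{a}.\qedhere
\]
\end{proof}

\subsection{Linear separation}
\begin{proof}[Proof of Proposition \ref{prop_sep}]
Choose $a$ and $r$ as in the large noise case, so that $\kappa=0$. On the event
of Proposition \ref{prop_cone}, $L_n(\gamma)\to\infty$ as
$\|\gamma\|_2\to\infty$. This rules out a separating vector, because $L_n$
would tend to $0$ along its positive multiples.
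\end{proof}

\end{document}
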